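# Near-Optimal Space Bounds for the Exclusive Count of Boxes in Dynamic Streams of Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

In a dynamic geometric stream, points of a $d$-dimensional grid are inserted and deleted. The *exclusive count* of a query region is the number of points outside it. Indyk used this quantity to evaluate $k$-median costs. Shrivastava proposed a smaller sketch for the case where the region is a union of $k$ squares of side at most $L$. We determine how much space the shape of the region can save.

We consider unions of $k$ axis-parallel boxes in fixed dimension $d$, with relative error $\epsilon$ and constant success probability per query. Space is counted in words of $\log n$ bits, where $n$ bounds the number of points with multiplicity and is at least polynomial in the other parameters. On a grid of side $L$, the optimal space for $k\le d$ is
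$$\Theta\Big(\min\Big\{L^d,\ L^k\,\epsilon^{-\frac{d-k}{d-k+1}}\Big\}\Big)\ \text{words}.$$
For boxes of side at most $L$ in a large grid, we give bounds for all $k$ that match up to a factor polylogarithmic in $k$ and $L$. In the plane, on a grid of side $L$, one square needs $\Theta(\min\{L^2,L/\sqrt\epsilon\})$ words, which improves Shrivastava's bound. Two squares need $\Theta(L^2)$ words, which refutes it.

# Chapter 1. Introduction

## 1.1 Overview: Data Streams and Exclusive Count

A streaming algorithm keeps a small sketch of a changing data set and answers queries from that sketch alone. The usual sketches count the points in a range with error proportional to the size of the whole data set. This says nothing about a range that holds only a small fraction of the data.

Such ranges arise in clustering. The $k$-median cost of a set of centres is the integral, over all radii, of the number of points outside the balls of that radius around the centres. Indyk [2] therefore estimated exclusive counts with *relative* error. His structure uses $O(t/\epsilon)$ counters for an arbitrary set of $t$ grid cells. For $k$ squares of side $L$, this is $O(kL^2/\epsilon)$.

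Shrivastava [1] proposed to exploit the shape of the query by combining Count-Min sketches with dyadic ranges. He states a bound of $O(k\log^2L/\epsilon)$ for $k$ intervals and $O(kL\log^2L/\epsilon)$ for $k$ squares, and asks for bounds in higher dimension. We ask what the best possible bounds are.

## 1.2 Discrete Geometric Space

Write $[N]=\{0,\dots,N-1\}$. The stream defines an array $A:[\Delta]^d\to\mathbb Z_{\ge0}$ by unit insertions and deletions. At all times the entries are non-negative and $\|A\|_1\le n$. For a set $R$ of cells, $A(R)$ denotes its total mass.

A query consists of at most $k$ axis-parallel boxes $Q_i\subset\mathbb Z^d$, each with at most $L$ cells along every axis. Boxes may overlap and may extend beyond the grid. The exclusive count is
$$XC=A\Big([\Delta]^d\setminus\bigcup_iQ_i\Big).$$
For each fixed stream and query, the answer must lie in $(1\pm\epsilon)XC$ with probability at least $2/3$.

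Throughout, $0<\epsilon\le1/2$, and hidden constants depend only on $d$. A word has $\lceil\log_2n\rceil$ bits. We assume $n\ge(2k\Delta/\epsilon)^{4d}$, so that a word can also hold a point.

## 1.3 Outline: The Space Needed for Exclusive Count

Define
$$\kappa=\min\{k,d\},\qquad m=d-\kappa+1,$$
$$W=\min\{L^d,\ L^\kappa\epsilon^{-(1-1/m)}\},\qquad V=k\min\{k,L\}^{d-1}.$$
In the model of Section 1.2 we prove the following.

* If $\Delta=L$, the optimal space is $\Theta(W)$ words (Theorems 3.2.1 and 4.4.1).
* If $\Delta\ge kL/\epsilon$, then $\Omega(kW+\sqrt V/\epsilon)$ words are necessary, and $O\big((kW+\sqrt V\epsilon^{-1}\log^{O(1)}2L)\log2k\big)$ words suffice. For squares in the plane, both bounds hold with $k$ in place of $V$ (Theorems 3.2.1, 3.3.1 and 4.5.1).

The lower bounds apply to all one-pass algorithms. The upper bounds are linear sketches. The table gives the cases studied in [1], on a large grid and without logarithmic factors.

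| Query | Indyk [2] | Stated in [1] | Upper and lower bound here |
|---|---|---|---|
| $k$ intervals | $kL/\epsilon$ | $k/\epsilon$ | $kL+\sqrt k/\epsilon$ |
| one square | $L^2/\epsilon$ | $L/\epsilon$ | $\min\{L^2,L/\sqrt\epsilon\}+1/\epsilon$ |
| $k\ge2$ squares | $kL^2/\epsilon$ | $kL/\epsilon$ | $kL^2+\sqrt k/\epsilon$ |

For $k<d$, the exponent of $1/\epsilon$ in $W$ is a fraction that depends on both $k$ and $d$. To see where it comes from, consider counting the planar points with $p_1>x_1$ or $p_2>x_2$. Row and column sums count the quadrant where both conditions hold twice, so we must estimate the mass of that quadrant. Ordinary hashing mixes it with the possibly much larger mass inside the query box.

We instead let two cells share a counter only if they lie in the same thin slab of negative slope. A slab through a cell of the quadrant contains no cell of the box. If the slope is random, two distant cells are also unlikely to share a slab. The first property gives relative error, and the second reduces $1/\epsilon$ to $1/\sqrt\epsilon$.

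## 1.4 Earlier Work

Count-Min with dyadic ranges [3] and the range counting summaries of Wei and Yi [9] have additive error. Relative-error ranks in one dimension can be kept in polylogarithmic space if there are no deletions [8].

The closest work on lower bounds is by Braverman, Krauthgamer and Yang [7]. For insertion-only streams, they characterize the space needed for relative-error subset sums, up to logarithmic factors and factors depending on $\epsilon$. With deletions, they prove a linear lower bound for intervals by augmented indexing. The case $d=k=1$ of Theorem 3.2.1, measured in bits, is essentially their result, and it already conflicts with the interval bound of [1]. We know of no earlier matching bounds for boxes in dimension two or more.

For an arbitrary set of $t$ cells, Price's set query algorithm [5] recovers the entries with $O(t/\epsilon)$ counters and $\ell_1$ error $\epsilon$ times the outside mass. Minton and Price [6] study the covariance between Count-Sketch estimates. Our Lemma 2.3.1 is an elementary statement in this spirit, built from [3, 4].

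Geometrically increasing weights in lower bounds are standard [12]. Decoding with Hadamard matrices appears in [13] and, for product sets, in [14]. Random slabs are familiar from locality-sensitive hashing [15]. Here their directions are restricted so that harmful collisions cannot occur.

## 1.5 Paper Outline

Chapter 2 collects the tools. Chapter 3 proves the lower bounds and Chapter 4 the upper bounds. Chapter 5 treats the discs used in median cost evaluation. Chapter 6 concludes.

# Chapter 2. Preliminaries

## 2.1 Dyadic Boxes

Let $L$ be a power of two. A *shape* is a vector $s=(s_1,\dots,s_d)$ of powers of two, each at most $L$. The dyadic box of shape $s$ and index $a$ is
$$R_a=\prod_j\{a_js_j,\dots,(a_j+1)s_j-1\}.$$
The boxes of one shape partition $[L]^d$. An interval in $[L]$ is a disjoint union of dyadic intervals, with at most two of each length. Hence a box in $[L]^d$ is a disjoint union of dyadic boxes, with at most $2^d$ of each shape.

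## 2.2 Augmented Indexing

Alice has a sequence of $N$ bits. Bob has a position $i$ and all the bits after position $i$. Alice sends one message, and Bob must output bit $i$.

**Theorem 2.2.1** ([10, 11]). *Every public-coin protocol that succeeds with probability at least $2/3$ sends $\Omega(N)$ bits.*

In our reductions Alice inserts points and sends the state of the algorithm. Bob deletes some of her points and asks $O(1)$ queries, each on a copy of the resulting state. By taking medians over $O(1)$ independent runs, all his answers are correct with probability at least $2/3$. It therefore suffices to decode from correct answers.

## 2.3 Signed Sum Query

Let $y$ be a non-negative vector with $\mathrm{poly}(n)$ coordinates and $\|y\|_1\le n$. A query gives a set $S$ of at most $t$ coordinates and a vector $f$ supported in $S$. The vector $f$ has at most $v$ non-zero entries, all in $[-1,1]$. Put $Y=\sum_{u\notin S}y_u$.

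Given $\alpha,\beta\in(0,1/2]$, keep $\rho=\lceil\log_2(2v/\beta)\rceil$ rows of $w$ buckets. Here $w$ is the least power of two that is at least $\max\{4t,\,8\sqrt{v/\beta}/\alpha\}$. Each row has its own pairwise independent hash function. There is also a 4-wise independent sign function $\xi$. All these functions are chosen independently. Each bucket stores a plain sum $\sum y_u$ and a signed sum $\sum\xi(u)y_u$.

* **Update:** change both sums in one bucket of each row.
* **Sum$(S,f)$:** for each $i$ with $f_i\ne0$, consider the rows in which no other element of $S$ shares the bucket of $i$. Among these buckets choose one with the least plain sum. Let $\hat y_i$ be $\xi(i)$ times its signed sum. Return $\sum_if_i\hat y_i$.

**Lemma 2.3.1.** *With probability at least $1-\beta$, the answer is defined and lies within $\alpha Y$ of $\langle f,y\rangle$.*

*Proof.* Fix $i$ and a row. Another element of $S$ shares the bucket of $i$ with probability at most $1/4$. By Markov's inequality, the mass from outside $S$ in that bucket exceeds $4Y/w$ with probability at most $1/4$.

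Thus, with probability at least $1-v2^{-\rho}\ge1-\beta/2$, every $i$ with $f_i\neq 0$ has a row where neither event occurs. Then every chosen bucket has outside mass at most $4Y/w$. Condition on such hash functions. The choice of buckets does not depend on $\xi$.

The error is $\sum_i\sum_uf_i\xi(i)\xi(u)y_u$, where $u\notin S$ ranges over the bucket chosen for $i$. Distinct pairs $(i,u)$ give orthogonal terms. The second moment is therefore at most $v(4Y/w)^2\le\beta\alpha^2Y^2/4$. Chebyshev's inequality completes the proof. □

The space used is $O\big((t+\sqrt{v/\beta}/\alpha)\log(2v/\beta)\big)$ words.

# Chapter 3. Lower Bounds for Exclusive Count

## 3.1 Overview

We give one reduction for each of the terms $kW$ and $\sqrt V/\epsilon$. Both use
$$Z=\lfloor\tfrac12\log_4n\rfloor=\Theta(\log n)$$
digits. A bit stored at digit $e\in[Z]$ has weight $4^e$.

## 3.2 Pieces Along a Diagonal

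Place $K$ disjoint copies of $[L]^d$, called *tiles*, along the first axis. If $\Delta\ge kL$, take $K=k-\kappa+1$, which is at least $k/d$. Otherwise take $K=1$. Set
$$w=\max\big\{1,\ \min\{L,\lfloor(2^{m+3}\epsilon)^{-1/m}\rfloor\}\big\}.$$
For $a_1,\dots,a_{\kappa-1}\in[L]$ and $t\in[\lfloor L/w\rfloor]$, the *piece* $(a_1,\dots,a_{\kappa-1},t)$ of a tile consists of the $w^m$ cells with
$$p_j=a_j\quad(j<\kappa),\qquad tw\le p_j<(t+1)w\quad(j\ge\kappa).$$
The pieces of all tiles together contain $N=KL^{\kappa-1}\lfloor L/w\rfloor w^m=\Theta(KW)$ cells.

**Theorem 3.2.1.** *Exclusive count needs $\Omega(W)$ words if $\Delta\ge L$, and $\Omega(kW)$ words if $\Delta\ge kL$. This holds even if every query box is a cube of side $L$. If the points must be distinct, the same bounds hold in bits.*

*Proof.* Alice has one bit for each of the $N$ cells and each digit $e$. If the bit is 1, she inserts $4^e$ points in that cell. The total mass is at most $\Delta^d4^Z\le n$. Order the bits first by tile, then lexicographically by piece, then by digit, and finally by cell.

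Suppose Bob wants digit $e$ of the cell $p^*$ in piece $(a_1,\dots,a_{\kappa-1},t)$. He deletes the points of all later bits. The mass left in this piece is $\mu\le\frac43\,4^ew^m$. His bit is 1 if $A(p^*)\ge4^e$. Otherwise it is 0 and $A(p^*)<4^e/3$.

Let $x=(x_\kappa,\dots,x_d)$ satisfy $tw-1\le x_j<(t+1)w$. Bob covers each other tile by one cube. In his own tile he covers the $\kappa$ sets
$$\{p_j<a_j\}\quad(j<\kappa),\qquad\{p_j\le x_j\text{ for all }j\ge\kappa\}.$$
Each is the intersection of the tile with a cube of side $L$. He uses $K-1+\kappa\le k$ cubes in all.

An earlier piece of his tile either has some coordinate $j<\kappa$ below $a_j$, or has a smaller value of $t$. In both cases it is covered. Later pieces are empty. Hence
$$XC(x)=\mu-F(x),$$
where $F(x)$ is the mass of the cells of his piece with $p_j\le x_j$ for all $j\ge\kappa$.

Put $x^*=(p^*_\kappa,\dots,p^*_d)$. By inclusion and exclusion, in which the constant $\mu$ cancels,
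$$A(p^*)=-\sum_{\theta\in\{0,1\}^m}(-1)^{|\theta|}XC(x^*-\theta).$$
If $w\ge2$, then $2^m\epsilon w^m\le1/8$. Bob's estimate of this sum has error at most $2^m\epsilon\mu\le4^e/6$, so he learns the bit.

If $w=1$, the query $x=(t-1,\dots,t-1)$ has $XC(x)=A(p^*)$. Since $\epsilon\le1/2$, the answer is at least $4^e/2$ exactly when the bit is 1.

Theorem 2.2.1 gives $\Omega(NZ)$ bits, which is $\Omega(N)$ words. For distinct points, use only the digit $e=0$. □

## 3.3 Hadamard Encoding

We choose powers of two $\ell$ and $q$ as follows.

* For general boxes and $k\ge d$, take the largest $\ell\le\min\{L,k/d\}$ and then the largest $q\le k/(d\ell)$.
* For $k<d$, or if only cubes are allowed, take $\ell=1$ and the largest $q\le k$.

Put $U=q\ell^d$. Then $U=\Theta(V)$ for boxes and $U=\Theta(k)$ for cubes.

A *bank* consists of $q$ disjoint tiles of side $\ell$. Its cells are indexed by $[q]\times[\ell]^d$. Let $H=H_q\otimes H_\ell^{\otimes d}$, where the factors are Sylvester–Hadamard matrices. Then $H$ is symmetric, has entries $\pm1$, and satisfies $H^2=UI$.

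Each row of $H$ is a signed sum of the indicators of at most $2^{d+1}$ non-empty product sets $S_0\times S_1\times\dots\times S_d$. The mass of such a set is a difference of two exclusive counts:

* One query consists of the tiles in $S_0$. It has at most $q\le k$ boxes.
* The other consists of the layers $\{p_j=a\}$ of those tiles, for all $j\ge1$ and $a\notin S_j$. It has at most $qd(\ell-1)\le k$ boxes.

So the inner product of a row of $H$ with the contents of a bank is a signed sum of at most $2^{d+2}$ exclusive counts. When $\ell=1$, all boxes used are single cells.

**Theorem 3.3.1.** *If $\Delta\ge kL/\epsilon$, exclusive count needs $\Omega(\sqrt V/\epsilon)$ words. If only cubes of side at most $L$ are queried, it needs $\Omega(\sqrt k/\epsilon)$ words.*

*Proof.* Let $G=\lfloor2^{-d-5}/(\epsilon\sqrt U)\rfloor$. If $G=0$, then $\sqrt U/\epsilon=O(U)=O(kW)$, and Theorem 3.2.1 applies.

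Otherwise, use $2G$ disjoint banks $(g,+)$ and $(g,-)$, for $g\in[G]$. They fit along the first axis because $2Gq\ell\le k/\epsilon$.

Alice has vectors $b^{g,e}\in\{0,1\}^U$ for $g\in[G]$ and $e\in[Z]$, ordered first by $e$. She inserts the positive part of $4^eHb^{g,e}$ in bank $(g,+)$ and the absolute value of its negative part in bank $(g,-)$. We have $\|Hb\|_1\le\sqrt U\|Hb\|_2\le U^{3/2}$. Since $U\le k^d$, the total mass is at most $GU^{3/2}4^Z\le n$.

Suppose Bob wants $b^{g,e}_i$. He deletes all digits above $e$, which leaves mass at most $\frac43\,4^eGU^{3/2}$. Let $x^+$ and $x^-$ be the contents of banks $(g,+)$ and $(g,-)$. Then
$$\big(H(x^+-x^-)\big)_i=U\sum_{e'\le e}4^{e'}b_i^{g,e'}.$$
This value is at least $4^eU$ if his bit is 1, and is less than $4^eU/3$ otherwise. He estimates it by at most $2^{d+3}$ queries, with error at most
$$2^{d+3}\epsilon\cdot\tfrac43\,4^eGU^{3/2}\le4^eU/3.$$
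This determines the bit. Theorem 2.2.1 gives $\Omega(GU)=\Omega(\sqrt U/\epsilon)$ words. □

## 3.4 Simultaneous Range Query

Section 4.2 of [1] considers the total mass $R$ of $k$ disjoint intervals of length at most $L$. It claims an estimate with error $\epsilon(\|A\|_1-R)$. Together with one counter for $\|A\|_1$, such an estimate gives an exclusive count. For $d=1$, the intervals in Theorem 3.2.1 are disjoint once they are clipped to their tiles. So for large $L$ this task needs $\Omega(kL)$ bits, even for distinct points.

Likewise, $k\ge2$ squares need $\Omega(kL^2)$ bits for distinct points. If the squares must lie inside the grid, translate the construction by $L$ along each axis.

Now fix $k=2$, $\epsilon=1/2$ and $\Delta=4L$, and take the points to be distinct. The bounds of [1] amount to $O(\log^3L)$ bits for intervals and $O(L\log^3L)$ bits for squares. Hence no algorithm meets the guarantees of Lemma 1 in Section 4.2 of [1], or of its Theorem 4.3.1, in the stated space. The gap in those proofs is that mass colliding with a queried dyadic range may itself lie inside the query region. Such mass is not bounded by $XC$.

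# Chapter 4. Improved Space Bounds for Exclusive Count

## 4.1 Overview

Round $L$ up to a power of two. This changes $W$ and $V$ by constant factors. We first treat one *window* $[L]^d$, and we write $X$ for the part of the window outside the query boxes.

In Sections 4.2 and 4.3 we assume $k<d$, so that $m=d-k+1\ge2$. By adding boxes outside the window, we may assume that a query has exactly $k$ boxes. Put
$$\gamma=1-\frac1m,\qquad c=\frac1{2m^2}.$$

## 4.2 Decomposing a Query

Let $Q=\prod_j[l_j,l_j']$ be a box, and let $\sigma\in\{-1,0,1\}^d$ be non-zero. Define
$$O(Q,\sigma)=\{p:\ p_j>l_j'\text{ if }\sigma_j=1,\ \text{ and }p_j<l_j\text{ if }\sigma_j=-1\}.$$
Expanding $\mathbf 1_Q=\prod_j(1-\mathbf 1[p_j>l'_j]-\mathbf 1[p_j<l_j])$ gives
$$1-\mathbf 1_Q=\sum_{\sigma\ne0}(-1)^{|\mathrm{supp}\,\sigma|+1}\,\mathbf 1_{O(Q,\sigma)}.$$

Multiply these identities for $Q_1,\dots,Q_k$. This writes $\mathbf 1_X$ as a signed sum, over tuples $(\sigma^1,\dots,\sigma^k)$ of non-zero sign vectors, of the indicators of the boxes
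$$[L]^d\cap\bigcap_iO(Q_i,\sigma^i).$$
Such a box is unrestricted in the coordinates outside $J=\bigcup_i\mathrm{supp}\,\sigma^i$. We cut it into dyadic boxes whose shapes have $s_j=L$ for $j\notin J$.

A *type* $\tau$ is a tuple $(\sigma^1,\dots,\sigma^k)$ together with such a shape. The set of types does not depend on the query. We obtain
$$XC=\sum_\tau\sum_{R\in\mathcal D_\tau}\pm A(R),\qquad|\mathcal D_\tau|\le2^d.\tag{1}$$
Here every $R\in\mathcal D_\tau$ has the shape of $\tau$ and lies in $O(Q_i,\sigma^i)$ for all $i$.

The *level* of $\tau$ is $e=\log_2\max_{j\in J}s_j$. There are at most $3^{d^2}(e+1)^d$ types of level $e$. Give each of them the weight
$$\omega_\tau=\tfrac12\,3^{-d^2}(e+1)^{-d-2}.$$
Then
$$\sum_\tau\omega_\tau\le1,\qquad\sum_\tau\omega_\tau^{-3}\,2^{-c\,e(\tau)}=O(1).\tag{2}$$

## 4.3 Safe Hashing with Random Slabs

Fix a type, and index its dyadic boxes by $a\in\prod_{j\in J}[L/s_j]$. Call a map $\psi$ on these indices *safe* if $\psi(a)=\psi(b)$ implies that
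$$\text{for every }i\text{ there is a }j\in\mathrm{supp}\,\sigma^i\text{ with }\sigma^i_j(b_j-a_j)\ge0.$$

Suppose $\psi$ is safe, $R_a\in\mathcal D_\tau$ and $\psi(b)=\psi(a)$. For each $i$, the box $R_a$ lies beyond $Q_i$ in every coordinate of $\mathrm{supp}\,\sigma^i$. In one of these coordinates $R_b$ is at least as far out. Therefore
$$R_b\subseteq X.\tag{3}$$

To build safe maps, we first distribute the coordinates among the query boxes.

**Lemma 4.3.1.** *The set $J$ has a partition into $\min\{k,|J|\}$ non-empty groups with the following properties. Each $i$ is assigned a group contained in $\mathrm{supp}\,\sigma^i$. Each group with at least two elements is assigned to exactly one $i$.*

*Proof.* Process $i=1,\dots,k$ in turn. If $\mathrm{supp}\,\sigma^i$ has coordinates that are not yet in a group, they form a new group assigned to $i$.

Otherwise, pick any $j\in\mathrm{supp}\,\sigma^i$. If $\{j\}$ is not already a group, split it off from its group. The rest of that group is non-empty and keeps its assignment. Assign $\{j\}$ to $i$.

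Each step adds at most one group. At the end, split off further singletons until there are $\min\{k,|J|\}$ groups. □

Every group has at most $m$ elements. If one group has $m$ elements, then the other $k-1$ groups are singletons.

The *slab map* has one component for each group. For a singleton $\{j\}$, the component is $a_j$. For a larger group $I$ assigned to $i$, put $\eta=\min_{j\in I}s_j$ and $\lambda_j=s_j/\eta\ge1$. The component is
$$\Big\lfloor\sum_{j\in I}\sigma^i_j\,u_j\lambda_ja_j\Big\rfloor,\tag{4}$$
where the $u_j$ are independent and uniform in $\{1,1+\frac1L,\dots,2-\frac1L\}$. It takes $O(L/\eta)$ values.

The slab map is always safe. For a singleton group this is immediate. For a larger group, if $\sigma^i_j(b_j-a_j)\le-1$ for all $j\in I$, then the sums in (4) for $a$ and $b$ differ by at least 1. Their floors then differ.

We next bound the collision probability. Let $z=b-a$ and $\|z\|_I=\max_{j\in I}\lambda_j|z_j|$, which is at most $L$. Suppose $\|z\|_I>0$, and condition on all $u_j$ except one at which the maximum is attained. A collision in (4) confines the remaining $u_j$ to an interval of length $2/\|z\|_I$. That interval contains at most $2L/\|z\|_I+1\le3L/\|z\|_I$ of the $L$ possible values. The groups are independent, so
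$$\Pr[\psi(a)=\psi(b)]\le\pi(z):=\prod_{\text{singletons }\{j\}}\mathbf 1[z_j=0]\ \prod_{|I|\ge2}\min\Big\{1,\frac3{\|z\|_I}\Big\}.\tag{5}$$
A factor with $\|z\|_I=0$ is read as 1.

**Lemma 4.3.2.** *For every type of level $e$ and every $M\ge1$, there are a random safe map $\psi$ into a set of size $B$ and a number $\Lambda\ge1$ such that*
$$B\Lambda=O(L^kM^\gamma2^{-ce})$$
*and the following holds. For every index $a$ and all weights $y_b\in[0,1]$ with $\sum_by_b\le M$,*
$$\sum_{b\ne a}y_b\Pr[\psi(b)=\psi(a)]\le\Lambda.$$

*Proof.* Write $s^*=2^e$.

*Case 1: $s^*\ge M$.* Choose one coordinate from each $\mathrm{supp}\,\sigma^i$, so that some chosen coordinate has $s_j=s^*$. Let $\psi$ be the projection onto the chosen coordinates. It is safe, $B\le L^k/s^*$, and we may take $\Lambda=M$. The claim follows from
$$M/s^*\le M^\gamma(s^*)^{1/m-1}\le M^\gamma(s^*)^{-1/2}.$$

In the other two cases $s^*<M$, and $\psi$ is the slab map. Put $r=m-\frac12>1$. For every $h\le m-1$,
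$$\sum_{z\in\mathbb Z^h}\min\{1,3/\|z\|_\infty\}^r=O(1).\tag{6}$$
Suppose a set of differences $z$ satisfies $\sum\pi(z)^r=O(1)$. By Hölder's inequality and $y_b\le1$, this set contributes $O(M^{1-1/r})$ to $\sum_by_b\pi(b-a)$. Since $1/r-1/m\ge c$ and $M>s^*$,
$$1\le M^{1-1/r}\le M^\gamma(s^*)^{-c}.\tag{7}$$

*Case 2: $s^*<M$ and every group has at most $m-1$ elements.* We have $\|z\|_I\ge\max_{j\in I}|z_j|$. By (5) and (6), $\sum_z\pi(z)^r=O(1)$. Thus we may take $\Lambda=O(M^{1-1/r})$. As $B=O(L^k)$, inequality (7) proves the claim.

*Case 3: $s^*<M$ and one group $I$ has $m$ elements.* Let $P$ be the product of $\eta$ and the sides $s_j$ of the $k-1$ singletons. Then $B=O(L^k/P)$. Let $\lambda=\max_{j\in I}\lambda_j$, attained at $j_0$. Note that $s^*\le\lambda P$.

Only differences supported in $I$ have $\pi(z)>0$. Those with $z_{j_0}=0$ lie in dimension $m-1$, so by (6) they contribute $O(M^{1-1/r})$.

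For $D\ge1$, the number of differences with $z_{j_0}\ne0$ and $\|z\|_I\le D$ is at most
$$(2D/\lambda)(3D)^{m-1}\le(3D)^m/\lambda.$$
So the $\nu$-th largest value of $\pi$ among these differences is at most $9(\nu\lambda)^{-1/m}$. The weights are at most 1 and sum to at most $M$. Hence these differences contribute at most
$$\sum_{\nu=1}^{\lceil M\rceil}9(\nu\lambda)^{-1/m}=O(M^\gamma\lambda^{-1/m}).$$
We may therefore take $\Lambda=O(M^{1-1/r}+M^\gamma\lambda^{-1/m})$. The first term is handled by (7). For the second,
$$\lambda^{-1/m}/P\le(\lambda P)^{-1/m}\le(s^*)^{-c}.\qquad\square$$

## 4.4 Exclusive Count in One Window

The *window sketch* has one array of counters for each type. It has two forms.

**Hashed form, used when $W<L^d$.** Here $k<d$ and $W=L^k\epsilon^{-\gamma}$. Fix a small constant $\beta>0$. For each type $\tau$, apply Lemma 4.3.2 with $M=2^d/(\epsilon\omega_\tau)$ to obtain $\psi$ and $\Lambda$. Independently choose a pairwise independent hash function $g$ on the indices. Its range size is the least power of two that is at least $\Lambda/(\beta\omega_\tau)$.

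* **Update$(p,\pm1)$:** for each type, find the box $R_a$ containing $p$ and change the counter $(\psi(a),g(a))$.
* **XCount:** evaluate (1), replacing each $A(R_a)$ by the counter $(\psi(a),g(a))$ of its type.

**Exact form, used when $W=L^d$.** Now a type is just a shape. Its level is $e=\log_2\max_js_j$, and $\omega_\tau$ is defined as before, so (2) still holds. Keep one counter for each dyadic box. A type of level $e$ has at most $L^d2^{-e}$ counters.

If $k'$ query boxes meet the window, the hyperplanes through their faces cut it into at most $\min\{2k'+1,L\}^d$ boxes. Each lies inside $X$ or is disjoint from it. So $XC$ is exactly a sum of at most $2^d\min\{2k'+1,L\}^d$ counters of each type.

In both forms, each point contributes to exactly one counter of each type. The number of counters of type $\tau$ is
$$N_\tau=O\big(W\omega_\tau^{-2}\,2^{-c\,e(\tau)}\big).\tag{8}$$

**Theorem 4.4.1.** *For $\Delta=L$ and any constant $\beta>0$, the window sketch uses $O(W)$ words and returns a value in $(1\pm\epsilon)XC$ with probability at least $1-\beta$.*

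*Proof.* The space bound follows from (8) and (2). The random maps take $O(1)$ words per type, which is dominated by the counters. Only the hashed form needs an error analysis.

Fix $R_a\in\mathcal D_\tau$. Its counter equals $A(R_a)$ plus the mass of the other boxes that collide with it. We call this extra mass the noise. By (3), all the colliding boxes lie in $X$. In particular, there is no noise if $XC=0$.

Suppose $XC>0$. Put $y_b=\min\{1,\,M\,A(R_b)/XC\}$ if $R_b\subseteq X$, and $y_b=0$ otherwise. The boxes $R_b$ are disjoint, so $\sum_by_b\le M$.

If the noise is at least $XC/M$, then the weights of the colliding boxes sum to at least 1. By Lemma 4.3.2 and the choice of $g$, the expectation of that sum is at most $\beta\omega_\tau$. By Markov's inequality, the noise is at least $XC/M$ with probability at most $\beta\omega_\tau$.

By a union bound, with probability at least $1-2^d\beta$ the total error in (1) is at most
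$$\sum_\tau2^d\cdot2^{-d}\epsilon\,\omega_\tau XC\le\epsilon XC.$$
Running the construction with $\beta/2^d$ in place of $\beta$ gives the claim. □

With Theorem 3.2.1, the optimal space for $\Delta=L$ is $\Theta(W)$ words. In the hashed form, an update or a query takes $O(\log^d2L)$ arithmetic operations and hash evaluations.

## 4.5 Exclusive Count in a Large Grid

Cut the grid into windows of side $L$. Imagine a window sketch in each of them, all using the same random maps. Let $y^\tau$ list the counters of type $\tau$ over all windows. We do not store $y^\tau$. Instead we maintain the sketch of Section 2.3 for it, with fresh randomness and parameters
$$t=2^dkN_\tau,\qquad v=O(V),\qquad\alpha=\epsilon\omega_\tau,\qquad\beta=\omega_\tau/10.$$
We maintain one more such sketch for the vector of window masses, with $t=v=2^dk$, $\alpha=\epsilon$ and $\beta=1/10$. We also store $\|A\|_1$.

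Call a window *touched* if it meets a query box. There are at most $2^dk$ touched windows. Writing $XC_C$ for the exclusive count inside a window $C$, we have
$$XC=\|A\|_1-\sum_{C\text{ touched}}A(C)+\sum_{C\text{ touched}}XC_C.\tag{9}$$

* **Update$(p,\pm1)$:** pass the change of one coordinate of each vector to its sketch.
* **XCount:** in (9), replace each $XC_C$ by the estimator of Section 4.4. Evaluate the resulting linear form in each vector by a signed sum query. The set $S$ consists of all coordinates that belong to touched windows.

**Theorem 4.5.1.** *For every $\Delta$, exclusive count can be solved with*
$$O\Big(\Big(kW+\frac{\sqrt V}{\epsilon}\log^{O(1)}2L\Big)\log2k\Big)$$
*words. For squares in the plane, $V$ can be replaced by $k$.*

*Proof.* We first check that each linear form has $O(V)$ non-zero coefficients, each of size at most $2^d$. In the hashed form this is clear, since $k<d$. In the exact form, let $k_C$ be the number of boxes meeting $C$. Then $\sum_Ck_C\le2^dk$, and
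$$\sum_{C\text{ touched}}\min\{3k_C,L\}^d\le\min\{3k,L\}^{d-1}\sum_C3k_C=O(V).$$

In every vector, the mass outside $S$ is the mass of the untouched windows. This is at most $XC$. Condition on the window maps and apply Lemma 2.3.1, with the coefficients scaled by $2^{-d}$. By (2), with probability at least $0.8$ the signed sum queries have total error $O(\epsilon XC)$.

In the exact form there is no other error. In the hashed form there are $O(1)$ touched windows. By Theorem 4.4.1 with a small enough constant, with probability at least $0.9$ their estimators have total error at most $\epsilon\sum_CXC_C\le\epsilon XC$. Dividing $\epsilon$ by a constant gives the required accuracy with probability at least $0.7$.

Since $V\le k^d$, we have $\log(2v/\beta)=O(\omega_\tau^{-1}\log2k)$. The space is therefore
$$O\Big(\log2k\sum_\tau\Big(kN_\tau\omega_\tau^{-1}+\frac{\sqrt V}{\epsilon}\,\omega_\tau^{-5/2}\Big)\Big).$$
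By (8) and (2), $\sum_\tau N_\tau\omega_\tau^{-1}=O(W)$. All levels are at most $\log_2L$, so $\sum_\tau\omega_\tau^{-5/2}=O(\log^{O(1)}2L)$. This proves the bound.

For planar squares, it remains to show that $v=O(k)$ suffices in the exact form. Replace each square by a real square containing the same lattice points, so that all sides lie on distinct lines with non-integer coordinates. The boundaries of two such squares cross at most twice.

Kedem, Livne, Pach and Sharir [16] proved that if the boundaries of $k'$ Jordan regions pairwise cross at most twice, then only $O(k')$ crossing points lie on the boundary of the union. The uncovered part of a touched window $C$ thus has $O(k_C)$ vertices. Vertical cuts from these vertices divide it into $O(k_C)$ rectangles. Each rectangle uses at most four counters of each shape, so $v=O(k)$. □

# Chapter 5. Median Cost Evaluation

The median cost evaluation in [1, 2] uses one exclusive count structure for each of a sequence of grids. The query is the set of cells that meet one of $k$ discs, each of radius $L=\Theta(1/\epsilon)$ cells. We identify cell $p$ with the unit square $p+[0,1]^2$ and allow arbitrary real centres. The saving obtained for one square is not available even for one disc.

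**Theorem 5.1.** *Let $d=2$, $L\ge4$ and $\Delta\ge3kL$. Exclusive count for the cells meeting $k$ closed discs of radius $L$ with arbitrary centres needs $\Omega(kL^2)$ words. It can be solved with $O\big((kL^2+\sqrt k\,L/\epsilon)\log(kL)\big)$ words.*

*Proof.* For the upper bound, apply Lemma 2.3.1 to $A$ with $t=v=O(kL^2)$, and subtract the answer from $\|A\|_1$.

For the lower bound, place $k$ tiles of side $\lfloor L/4\rfloor$ at spacing $\lfloor 3L\rfloor$. A disc centred in one tile covers that tile and meets no other.

In the coordinates of one tile, consider the centre $(-x,-\theta)$ with $x>0$ and $0<\theta<1$. The disc meets cell $p$ of this tile exactly when
$$x\le x_p:=\sqrt{L^2-(p_2+\theta)^2}-p_1.$$
All the $x_p$ are positive. For $p\ne p'$, regard $x_p-x_{p'}$ as a function of $\theta$. It is a non-zero constant if $p_2=p_2'$. Otherwise it is strictly monotone, by strict concavity. So some $\theta$ makes all the $x_p$ distinct.

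Fix this $\theta$ and order the cells by decreasing $x_p$. For every cell $p$, some disc then meets all earlier cells of the tile and misses $p$.

Alice stores $Z$ digits in each cell, ordered by tile, cell and digit. Bob deletes the later bits. He covers the other tiles with $k-1$ discs and the earlier cells of his own tile with the last disc. The exclusive count is the mass of his cell, and he decodes as in the case $w=1$ of Theorem 3.2.1. □

For $L=\Theta(1/\epsilon)$, the space per grid lies between $\Omega(k/\epsilon^2)$ and $O(k\epsilon^{-2}\log(k/\epsilon))$ words. The structure of [2] uses $O(k/\epsilon^3)$.

Up to logarithmic factors, Section 4.4 of [1] states $k/\epsilon^2$ per grid, and its Chapter 6 states $k/\epsilon$. The first figure is thus attainable by a different sketch. The second is not attainable by any structure that answers these exclusive count queries. This lower bound concerns the subroutine and does not cover other ways of evaluating the $k$-median cost.

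# Chapter 6. Conclusion and Future Work

For boxes in fixed dimension, we have determined the space needed for exclusive count up to a constant factor in one window. In a large grid we have determined it up to a factor polylogarithmic in $k$ and $L$. With fewer than $d$ boxes, hashing along random slabs can save a polynomial factor, and it gives the optimal exponent of $1/\epsilon$ in one window. With $d$ or more boxes, every algorithm needs a number of words proportional to the number of cells that a query can cover.

Three questions remain. The first is whether the factor $\log2k$ in Theorem 4.5.1 can be removed, and which power of $\log L$ its second term needs. The second concerns cubes in dimension $d\ge3$, where we only place the coefficient of $1/\epsilon$ between $\sqrt k$ and about $\sqrt V$. The third is whether the exponent $(d-k)/(d-k+1)$ also holds for convex polytopes with a fixed set of rational facet directions.
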